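# By How Much Can the Rank Be Overestimated When a Joint PMF Is Recovered From Triples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-dimensional marginals of $N$ random variables determine a generic joint probability mass function (PMF) with $F$ latent states, for $F$ up to order $N^2$, if competing models are also limited to $F$ states. But $F$ is rarely known. What happens if the fitted model may use $F+s$ states? Fix the alphabet size $I$ and let $n=N(I-1)$. We prove that, for almost every true model and $s\le 2n-Cn^{1/2}F^{1/4}$, every exact fit of the marginals reproduces all but $Cn$ of the true states, including their weights. Here $C$ depends only on $I$. We also give a construction that uses $2n$ spare states to move all the true states at once. The two results match for random models whose conditional probabilities are bounded away from zero, whose prior weights are $O(1/F)$, and for which $N\log^2N\ll F\ll N^2$. For these models, the worst total variation error of an exact fit jumps from $o(1)$ to $1-o(1)$ at $s=(2+o(1))N(I-1)$. A vanishing relative overestimate of the rank therefore separates almost perfect recovery from complete failure.

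## I. Introduction

Kargas, Sidiropoulos and Fu [1] showed that a joint PMF of low rank can be assembled from the PMFs of its triples. With $N$ variables on a fixed alphabet, their guarantee allows the number $F$ of latent states to grow quadratically in $N$. It says that no other model *with $F$ states* has the same triples. In applications $F$ is a tuning parameter, which [1] selects by validation.

Is it safe to choose the rank somewhat too large? If the full PMF were being fitted exactly, spare states would be harmless, since every decomposition would represent the same distribution. With marginals only, the rank constraint is what determines the unobserved interactions. We ask how much slack this constraint can tolerate.

Most earlier work concerns decompositions of minimal length. This includes the identifiability of latent class models [2], the improved bounds of Flores, Usevich and Brie for coupled marginals [3], generic uniqueness for symmetric tensors [4], and recent criteria that exploit nonnegativity [5]. The closest work is that of Lovitz and Petrov [6], who prove partial uniqueness for decompositions longer than the rank. Their conditions compare the number of terms with sums of ranks of factor matrices. For third-order tensors, they therefore apply when the rank is at most linear in the dimension. We know of no earlier result of this kind at superlinear rank, which is where the threshold of this paper appears.

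**Contributions.** Let $n=N(I-1)$, with $I$ fixed, and suppose that the marginals are known exactly.

- We prove a lower bound on the number of spare states needed to disturb a generic model. If at most $2n-Cn^{1/2}F^{1/4}$ are available, all but $Cn$ true states must appear unchanged in the fit (Theorem 1). This applies for $F$ up to a small constant times $n^2$.
- We construct fits with $2n$ spare states that move every true state, provided the new parameters remain valid probabilities (Proposition 2).
- For random models with conditional probabilities bounded away from zero, weights $O(1/F)$ and $N\log^2N\ll F\ll N^2$, we deduce a sharp threshold at $2n$ for recovery in total variation (Theorem 2).

### A. Notation

Elements of a real vector space $V$ are regarded as linear forms on its dual $V^*$. The forms of degree $e$ make up $S^eV$. For two spaces of forms, $UU'$ is the span of their products. For a subspace $L\subset V$, $L^\perp\subset V^*$ is its common zero set. The derivative of a form $g$ in the direction $\zeta\in V^*$ is $\partial_\zeta g$. "Generic" means outside a proper algebraic subset.

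## II. Problem Statement

A naive Bayes model with $F$ states represents the PMF of $N\ge3$ variables, each taking $I\ge2$ values, as

$$
\Pr(i_1,\dots,i_N)=\sum_{f=1}^F\lambda_f\prod_{k=1}^N\mathbf A_k(i_k,f).
$$

The weights $\lambda_f$ and the columns of each $\mathbf A_k$ are probability vectors. Let $x_f\in\mathbb R^n$ consist of $N$ *blocks*, the $k$th of which holds the first $I-1$ entries of $\mathbf A_k(:,f)$. We call $(\lambda_f,x_f)$ a *state*. A point of $\mathbb R^n$ is *admissible* if each of its blocks has nonnegative entries with sum at most one.

Two models have the same three-dimensional marginals exactly when their measures $\sum_f\lambda_f\delta_{x_f}$ agree on all monomials of degree at most three whose factors come from distinct blocks. These monomials may be centered at any common point.

**Definition 1.** An *$s$-fit* of an $F$-state model is a model with at most $F+s$ states and the same three-dimensional marginals. It *retains* state $f$ if $(\lambda_f,x_f)$ is one of its states. We write $\mathrm{Err}(s)$ for the supremum, over all $s$-fits, of the total variation distance between the fitted and true joint PMFs.

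With exact marginals, the $s$-fits are precisely the global minimizers of the coupled least-squares criterion of [1] at rank $F+s$. The identifiability theorems of [1] for triples assert that $\mathrm{Err}(0)=0$.

## III. Preliminaries

### A. Marginals as Cubic Forms

Let $V=\mathbb R^{n+1}$, and attach to each state the vector

$$
p_f=\lambda_f^{1/3}(1,x_f)\in V .
$$

A state of positive weight is determined by its vector. Let $V_k\subset V$ be the coordinate subspace of block $k$, and put

$$
\mathcal B=\bigoplus_{k=1}^N S^2V_k,\qquad \dim\mathcal B=nI/2 .
$$

The space $\mathcal BV$ is spanned by the cubic monomials that have two factors from one block. The marginals determine every other coefficient of $\sum_f p_f^3$. Hence the vectors $q_j$ of any fit satisfy

$$
\sum_f p_f^3-\sum_j q_j^3\in\mathcal BV. \tag{1}
$$

### B. Four Lemmas

The first two lemmas are classical.

**Lemma 1** (Alexander–Hirschowitz [7], cubic case; see also [8]). *If $\dim U=t\ge6$ and $rt\le\binom{t+2}3$, then for generic $\ell_1,\dots,\ell_r\in U$ the map $(z_i)\mapsto\sum_i\ell_i^2z_i$ from $U^r$ to $S^3U$ is injective.*

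**Lemma 2** (Flanders [9]). *If $T_0$ has maximal rank in a linear space of real matrices, then $T(\ker T_0)\subset\operatorname{im}T_0$ for every $T$ in that space. In particular, in a space of symmetric bilinear forms, every member vanishes on $\ker T_0\times\ker T_0$.*

*Proof.* If $T_0u=0$ and $Tu\notin\operatorname{im}T_0$, then $T_0+\tau T$ has larger rank than $T_0$ for small $\tau\ne0$. ∎

**Lemma 3.** *Let $t$ be even, and let $W\subset S^2V$ have dimension less than $t^2/4$. For almost all $\xi_1,\dots,\xi_t\in V^*$, every $g\in W$ that vanishes on their span has rank less than $t$.*

*Proof.* Fix $g$ of rank $\rho\ge t$, and consider the tuples on whose span $g$ vanishes. Let $e_b$ be the dimension of the span of $\xi_1,\dots,\xi_b$ modulo $\ker g$. This span is isotropic, so $e_b\le\rho/2$.

If $e_b=e_{b-1}$, the preceding covectors confine $\xi_b$ to a subspace of codimension $\rho-e_{b-1}\ge t/2$. If $e_b>e_{b-1}$, orthogonality to them imposes $e_{b-1}$ conditions. At most $t/2$ steps of this second kind have $e_{b-1}<t/2$. The tuples therefore form a semialgebraic set of codimension at least $t^2/4$. The union of these sets over $g\in W$ has positive codimension. ∎

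**Lemma 4.** *Give $\mathbb R^m$ a nondegenerate diagonal bilinear form. Let $\mathcal C$ be a linear space of diagonal matrices that contains the identity. Suppose that a subspace $Y$ satisfies $\langle AY,Y\rangle=0$ for all $A\in\mathcal C$, and put $k=m-2\dim Y$. Then some $Y_1\subset Y$ of codimension at most $k$ satisfies $\langle A'AY_1,Y_1\rangle=0$ for all $A,A'\in\mathcal C$.*

*Proof.* Let $Y^\circ\supset Y$ be the orthogonal complement of $Y$. Each $A\in\mathcal C$ induces a map from $Y$ to the $k$-dimensional space $Y^\circ/Y$. Choose $A_0$ for which this map has maximal rank, and let $Y_1$ be its kernel.

Take $y,y'\in Y_1$. By Lemma 2, $Ay=y_0+A_0y_1$ for some $y_0,y_1\in Y$. Since $A_0y'\in Y$,

$$
\langle A'Ay,y'\rangle=\langle A'y_0,y'\rangle+\langle A'y_1,A_0y'\rangle=0 . \qquad ∎
$$

## IV. Two Ways to Use Spare States

Exact recovery is lost as soon as one spare state is allowed. The reason is the familiar nonuniqueness of quadrature rules with more than the minimal number of nodes.

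**Proposition 1.** *Let $N\ge4$ and $1\le s\le F/2$. Almost every $F$-state model has $\mathrm{Err}(1)>0$, and has an $s$-fit that fails to retain $2s$ states.*

*Proof.* Parametrize the line through $x_1,x_2$ by $(1-\tau)x_1+\tau x_2$, and let $\nu=\lambda_1\delta_0+\lambda_2\delta_1$. The map from two weights and two nodes to the moments of orders $0,\dots,3$ has a nonsingular Jacobian at $\nu$, a scaled confluent Vandermonde matrix. So for small $\omega>0$ there is a nearby two-atom measure $\nu'$ such that $\nu'+\omega\delta_{1/2}$ has the same four moments as $\nu$. Substituting it for $\nu$ gives a $1$-fit.

Neither original state is retained. Otherwise a nonzero signed measure on at most three points would annihilate all cubics. The fourth moment also changes, as integration of $\tau^2(1-\tau)^2$ shows. The conditional probability that the first four variables all equal $1$ has degree exactly four in $\tau$, so the joint PMF changes.

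Applying the substitution to $s$ disjoint pairs proves the second claim, since no three of the $x_f$ are collinear. ∎

This construction alters two states per spare state. The next one alters arbitrarily many at a fixed cost.

**Proposition 2.** *Let $m=\sum_f\lambda_fx_f$ and $\Sigma=\sum_f\lambda_f(x_f-m)(x_f-m)^T$. Let $G\succeq0$ agree with $\Sigma$ outside the diagonal blocks. For $\gamma>1$, put $\omega=1-\gamma^{-3}$ and choose $b_1,\dots,b_n$ with*

$$
\frac\omega n\sum_{j=1}^n b_jb_j^T=(1-\gamma^{-1})G .
$$

*If all their locations are admissible, the states*

$$
\big(\gamma^{-3}\lambda_f,\ m+\gamma(x_f-m)\big),\qquad \Big(\frac{\omega}{2n},\ m\pm b_j\Big) \tag{2}
$$

*form a $2n$-fit.*

*Proof.* The weights sum to one and the mean is $m$. The covariance is $\gamma^{-1}\Sigma+(1-\gamma^{-1})G$, which equals $\Sigma$ outside the diagonal blocks. The dilated states reproduce the original third central moment, and the symmetric pairs contribute nothing to it. ∎

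The symmetric pairs are the standard degree-three cubature rule [10]. The same count appears in the Waring rank of a linear form times a quadric [11]. The next section shows that, for generic models with $F=o(n^2)$, no other way of altering more than $O(n)$ states is asymptotically cheaper.

## V. Identifiability Analysis With an Overestimated Rank

**Theorem 1.** *For every $I\ge2$ there is a constant $C$ with the following property. Let $n=N(I-1)$ and*

$$
0\le s\le 2n-Cn^{1/2}F^{1/4}. \tag{3}
$$

*If the parameters of an $F$-state model are drawn from an absolutely continuous distribution, then almost surely every $s$-fit retains all but at most $Cn$ states. In particular, $\mathrm{Err}(s)\le Cn\max_f\lambda_f$.*

*Proof.* See Appendix A. ∎

Nothing generic is assumed about the fit. As in Terracini's method (see [8]), the proof lets the true model vary and differentiates (1). It first shows that most fitted vectors equal true vectors up to shifts in one small subspace. If many shifts are nonzero, they produce an almost arbitrary quadratic form, and cancelling it requires about $n$ independent directions. An isotropy argument then shows that each direction costs two spare states.

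**Theorem 2.** *Fix $I$, a constant $K>1$, and an absolutely continuous distribution supported on a compact subset of the open probability simplex. Draw all columns $\mathbf A_k(:,f)$ independently from it. Draw $\lambda$ independently of them from an absolutely continuous distribution with $\max_f\lambda_f\le K/F$. Let $N\to\infty$ with*

$$
N\log^2N=o(F),\qquad F=o(N^2).
$$

*Then, for every fixed $\varepsilon>0$, in probability,*

$$
\mathrm{Err}(s)\longrightarrow
\begin{cases}
0,& s\le(2-\varepsilon)N(I-1),\\[2pt]
1,& s\ge 2N(I-1).
\end{cases}
$$

*Proof.* See Appendix B. ∎

For example, when $F\approx N^{3/2}$, a relative overestimate of order $N^{-1/2}$ already admits a zero-residual fit that is almost singular with respect to the true PMF.

**Remark 1.** The proof of Theorem 1 uses only (1), and not nonnegativity. It therefore also applies to fully observed symmetric tensors. Under (3), with $C=C(2)$, and for almost all $p_1,\dots,p_F\in\mathbb R^{n+1}$, every expression of $\sum_f p_f^3$ as a sum of $F+s$ real cubes contains all but $Cn$ of the original terms.

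**Remark 2.** We have not computed $C$. Condition (3) restricts $F$ to a small constant times $n^2$, so we do not claim the whole quadratic range of [1], [3]. Theorem 2 concerns the worst global minimizer and does not predict which minimizer a given algorithm returns.

## VI. Conclusions

For generic models, one spare state destroys exact recovery from triples. At subquadratic rank, the damage stays confined to $O(N)$ states until about $2N(I-1)$ spare states are available. For the random models of Theorem 2, that number of spare states is enough to lose the entire distribution. To first order, the tolerance does not grow with the rank. The exact threshold for $F$ proportional to $N^2$, and the effect of sampling noise, are not settled here.

## Appendix A: Proof of Theorem 1

### A. Reduction

**Proposition 3.** *Let $C$ be sufficiently large in terms of $I$, let $r>Cn$, and let $0\le s\le2n-Cn^{1/2}r^{1/4}$. For almost all $(p_1,\dots,p_r)\in V^r$, there are no $q_1,\dots,q_{r+s}\in V$, each different from every $p_i$, such that $\sum_i p_i^3-\sum_j q_j^3\in\mathcal BV$.*

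To deduce Theorem 1, pad a fit with zero vectors until it has $F+s$ terms, and cancel the retained states in (1). If $r>Cn$ true states remain, their vectors lie in the null set of Proposition 3. The union over all subsets of states is a null subset of $V^F$. This set is invariant under scaling, so it is also null within the normalization $\sum_f\lambda_f=1$. Finally, the total variation distance is at most the total weight of the states that are not retained.

We now prove Proposition 3 by contradiction. Constants in $O(\cdot)$ depend on $I$ but not on $C$. Let $t$ be the least even integer with $t^2>12r$. The hypotheses give $t=O(\sqrt r)=O(n/C^2)$. We may thus take $t/n$ as small as needed, and $r=O(nt)$.

We use standard facts from semialgebraic geometry [12]. A semialgebraic set of positive measure has interior, and a null one is nowhere dense. Choices can be made semialgebraically. Semialgebraic maps are smooth on dense open sets.

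### B. A Family of Solutions With Some Coordinates Held Fixed

List the $p$'s followed by the $q$'s as $u_1,\dots,u_{2r+s}$. The letter $i$ denotes a *true* index, $i\le r$, and $j$ denotes a *fitted* index, $j>r$. The letter $a$ denotes either kind. Put $\sigma_i=1$ and $\sigma_j=-1$, and let $(g_\alpha)$ be a basis of $\mathcal B$.

If Proposition 3 fails, there is a nonempty open semialgebraic set $\Omega\subset V^r$ carrying smooth semialgebraic functions $u_j,v_\alpha$ of $P=(u_1,\dots,u_r)$ such that

$$
\sum_a\sigma_au_a^3=3\sum_\alpha g_\alpha v_\alpha,\qquad u_j\ne u_i\ \text{ for all }i,j. \tag{4}
$$

We shrink $\Omega$ whenever necessary. In particular, any $n+1$ true vectors form a basis of $V$.

The space $W(P)=\mathcal B+\operatorname{span}\{u_a^2\}$ has dimension at most $3r<t^2/4$. By Lemmas 1 and 3 and Fubini's theorem, we can fix a $t$-dimensional subspace $\Xi\subset V^*$ such that, throughout a smaller $\Omega$:

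- the restrictions $u_i|_\Xi$ satisfy the conclusion of Lemma 1;
- every member of $W(P)$ that vanishes on $\Xi$ has rank less than $t$.

Apply Lemma 2 to the space of those members. It gives a $t$-dimensional subspace $L(P)\subset V$, which we may take to depend smoothly and semialgebraically on $P$, such that

$$
g\in W(P),\quad g|_\Xi=0\quad\Longrightarrow\quad g|_{L(P)^\perp}=0. \tag{5}
$$

Consider the map

$$
P\longmapsto\big((u_a|_\Xi)_a,\ (v_\alpha|_\Xi)_\alpha,\ L(P)\big).
$$

Restrict (4) to $\Xi$ and differentiate. By Lemma 1, the variations of the $u_j|_\Xi$ and $v_\alpha|_\Xi$ determine those of the $u_i|_\Xi$. The map therefore has rank at most

$$
(r+s+\dim\mathcal B)t+(n+1)t=rt+O(nt).
$$

Shrink $\Omega$ so that the rank is constant, and let $\mathcal M$ be a nonempty fiber. On this manifold, $L$ and all the restrictions to $\Xi$ are constant. A bar will denote restriction to $L^\perp$, so that $\bar V=V/L$.

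Choose a base point of $\mathcal M$ near which $\dim\operatorname{span}\{\bar u_i^2\}$ is constant, and near which each of the following conditions holds everywhere or nowhere: $\bar u_a=0$; $\bar u_a=\bar u_{a'}$; $\bar u_a$ and $\bar u_{a'}$ are linearly dependent. This is possible because only finitely many semialgebraic conditions are involved.

Let $Z$ be the tangent space at the base point. For $z\in Z$, write $z_a$ and $w_\alpha$ for the derivatives of $u_a$ and $v_\alpha$. They all belong to $V_0=\{v\in V:v|_\Xi=0\}$. The true components $(z_i)$ identify $Z$ with a subspace of $V_0^r$ of codimension $O(nt)$.

**Lemma 5.** *Let $Z'\subset Z$ have codimension $O(nt)$.*

*(a) Suppose that the support $S$ of $c\in\mathbb R^r$ has more than $n$ elements. As $z$ ranges over the members of $Z'$ with $z_i=0$ for all true $i\notin S$, the forms $\sum_i c_i\bar u_i\bar z_i$ fill a subspace of $S^2\bar V$ of codimension $O(nt)$. In particular, its dimension exceeds $r$.*

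*(b) For generic $\xi\in L^\perp$, the space $\{(z_i(\xi))_{i\le r}:z\in Z'\}$ has codimension $O(t)$ in $\mathbb R^r$.*

*Proof.* (a) These $z$ form a subspace of codimension $O(nt)$ in $V_0^S$. The vectors $u_i$, $i\in S$, span $V$. So the image of all of $V_0^S$ is $\bar V\bar V_0$, which has codimension at most $t^2$.

(b) Choose $n+1-2t$ covectors in $L^\perp$ with independent restrictions to $V_0$. Joint evaluation maps $V_0^r$ onto $(\mathbb R^r)^{n+1-2t}$, and the image of $Z'$ has codimension $O(nt)$. The codimensions of the individual evaluations thus sum to $O(nt)$, and one of them is $O(t)$. A generic covector does at least as well. ∎

### C. Three Identities

Differentiating (4) gives

$$
\sum_a\sigma_au_a^2z_a=\sum_\alpha g_\alpha w_\alpha. \tag{6}
$$

Define

$$
R=\Big\{\rho\in\mathbb R^{2r+s}:\ \sum_a\sigma_a\rho_au_a^2\big|_\Xi\in\mathcal B|_\Xi\Big\}.
$$

This space is the same at every point of $\mathcal M$.

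First, evaluate (6) at $\xi_0+\tau\eta$, with $\xi_0\in\Xi$ and $\eta\in V^*$, and take the coefficient of $\tau$. It shows that $\sum_a\sigma_az_a(\eta)u_a^2-\sum_\alpha w_\alpha(\eta)g_\alpha$ vanishes on $\Xi$. Write $z(\eta)=(z_a(\eta))_a$. Using (5), we obtain

$$
z(\eta)\in R,\qquad \sum_a\sigma_az_a(\eta)\,\bar u_a^2=\sum_\alpha w_\alpha(\eta)\,\bar g_\alpha. \tag{7}
$$

Second, fix $\rho\in R$. One and the same element of $\mathcal B$ agrees with $\sum_a\sigma_a\rho_au_a^2$ on $\Xi$ at every point of $\mathcal M$. By (5), $\sum_a\sigma_a\rho_a\bar u_a^2$ is constant on $\mathcal M$. Hence

$$
\sum_a\sigma_a\rho_a\bar u_a\bar z_a=0\qquad(\rho\in R,\ z\in Z). \tag{8}
$$

Third, apply $\partial_\zeta$ to (6), restrict to $L^\perp$, and subtract (7) with $\eta=\zeta$. This leaves

$$
2\sum_a\sigma_au_a(\zeta)\,\bar u_a\bar z_a=\sum_\alpha\overline{\partial_\zeta g_\alpha}\;\bar w_\alpha\qquad(\zeta\in V^*). \tag{9}
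$$

### D. Most Vectors Agree Modulo $L$

For $\xi\in L^\perp$, put $B_\xi(y,y')=\sum_a\sigma_au_a(\xi)y_ay'_a$. By (7) and (8),

$$
B_\xi\big(z(\xi),z'(\xi)\big)=0\qquad(z,z'\in Z). \tag{10}
$$

**Lemma 6.** *For every homogeneous polynomial $h$ on $\bar V$ of degree two or three,*

$$
\#\{i:h(\bar u_i)\ne0\}=\#\{j:h(\bar u_j)\ne0\}+O(n).
$$

*Proof.* Take a generic $\xi\in L^\perp$ and let $Y=\{z(\xi):z\in Z\}\subset R$. By (8), $Y$ lies in the kernel of $B_\xi|_R$. This form has maximal rank in the linear family $\{B_{\xi'}|_R:\xi'\in L^\perp\}$. Lemma 2 therefore gives

$$
B_{\xi'}(Y,Y)=0\quad\text{for every }\xi'\in L^\perp .
$$

If $\bar u_a=0$, then $\bar z_a=0$ by the choice of base point. So $Y$ is supported on the remaining coordinates, where $B_\xi$ is nondegenerate. On those coordinates, apply Lemma 4 with the form $B_\xi$ and

$$
\mathcal C=\{\operatorname{diag}(u_a(\xi')/u_a(\xi)):\xi'\in L^\perp\}.
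$$

Here $k=O(n)$, because $\dim Y\ge r-O(t)$ by Lemma 5(b). Apply Lemma 4 again to the resulting subspace and the span of the pairwise products from $\mathcal C$. We obtain $Y_2\subset Y$, of codimension at most $4k$, such that $B_\xi(AY_2,Y_2)=0$ for every product $A$ of at most four members of $\mathcal C$. With $e=\deg h$, it follows that

$$
\sum_i \frac{h(\bar u_i)}{u_i(\xi)^{e-1}}\,y_i^2=\sum_j \frac{h(\bar u_j)}{u_j(\xi)^{e-1}}\,y_j^2\qquad(y\in Y_2), \tag{11}
$$

where terms with $\bar u_a=0$ are omitted.

The projection of $Y_2$ to the true coordinates has codimension $O(n)$, by Lemma 5(b). The same holds for its projection to the fitted coordinates. Indeed, by (8) and Lemma 5(a), an element of $R$ supported on the true coordinates has at most $n$ nonzero entries. The kernel of the second projection thus has dimension at most $n$.

Restricting a quadratic form to a subspace of codimension $c$ lowers its rank by at most $2c$. Comparing the ranks of the two sides of (11) proves the lemma. ∎

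**Lemma 7.** *There are a set $M$ of $r-O(n)$ true indices and distinct fitted indices $j(i)$, $i\in M$, such that $\bar u_{j(i)}=\bar u_i$ near the base point in $\mathcal M$.*

*Proof.* We first find many independent squares. Any relation $\sum_i c_i\bar u_i^2=0$ extends smoothly near the base point, because the rank is constant. Differentiation gives $\sum_i c_i\bar u_i\bar z_i\in\operatorname{span}\{\bar u_i^2\}$ for all $z\in Z$. By Lemma 5(a), the relation involves at most $n$ indices. Deleting the support of a generic relation leaves a set $S$ of at least $r-n$ true indices whose squares $\bar u_i^2$ are independent.

Suppose that $0\ne q\in\bar V$ and $q^3=\sum_{i\in S}c_i\bar u_i^3$. Differentiating along any covector $\eta$ that annihilates $q$ gives $c_i\bar u_i(\eta)=0$ for all $i\in S$. Hence $q$ is proportional to one of these $\bar u_i$. Consequently, a generic cubic vanishing at all $\bar u_i$, $i\in S$, is nonzero at every $\bar u_j$ that is not a multiple of one of them. By Lemma 6, there are only $O(n)$ such $j$.

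Let $S'\subset S$ consist of those $i$ for which some $\bar u_j$ is a nonzero multiple of $\bar u_i$. By independence of the squares, some quadratic $h$ equals zero at $\bar u_i$ for $i\in S'$ and one for $i\in S\setminus S'$. It is nonzero at only $O(n)$ fitted vectors. Lemma 6 gives $|S'|\ge r-O(n)$.

For $i\in S'$, choose $j(i)$ with $\bar u_{j(i)}=\kappa_i\bar u_i$ and $\kappa_i\ne0$. These indices are distinct, and each $\kappa_i$ is a smooth function near the base point. Let $Z'\subset Z$ be the subspace on which all their derivatives vanish. Its codimension is at most $r$, and $\bar z_{j(i)}=\kappa_i\bar z_i$ on it.

For generic $\xi\in L^\perp$, (10) shows that the quadratic form

$$
\sum_{i\in S'}(1-\kappa_i^3)\,u_i(\xi)\,z_i(\xi)^2
$$

agrees on $Z'$ with a form in the $O(n)$ unpaired coordinates. Its rank is therefore $O(n)$. By Lemma 5(b), all but $O(n)$ of the $\kappa_i$ equal one. These equalities persist near the base point by its choice. ∎

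### E. Counting the Spare States

For large $C$ we have $|M|>n$. Let $E$ be the set of indices outside the pairs of Lemma 7. It contains $r'=r-|M|=O(n)$ true indices and $r'+s$ fitted indices.

Choose a generic $\xi\in L^\perp$, and put

$$
Y_E=\{z_E(\xi):z\in Z\}\subset\mathbb R^E,\qquad z_E=(z_a)_{a\in E}.
$$

The paired terms cancel in (10), so $Y_E$ is isotropic for the part of $B_\xi$ indexed by $E$. It is supported on coordinates where that diagonal form is nonzero. Thus $\dim Y_E\le r'+s/2$. By Lemma 5(b), its projection to the true coordinates has dimension at least $r'-O(t)$. The kernel $Y_0$ of this projection therefore satisfies

$$
\dim Y_0\le s/2+O(t). \tag{12}
$$

Define

$$
H=\Big\{(y,c)\in Y_0\times\mathbb R^{\dim\mathcal B}:\ \sum_{a\in E}\sigma_ay_a\bar u_a^2=\sum_\alpha c_\alpha\bar g_\alpha\Big\}.
$$

A member of $\mathcal B$ that vanishes on $L^\perp$ has rank at most $2t$, and hence at most $2t$ nonzero blocks. Applying this to a generic such member shows that they all lie in the same $2t$ blocks. They therefore form a space of dimension $O(t)$, and (12) gives

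$$
\dim H\le s/2+O(t). \tag{13}
$$

Now consider those $z\in Z$ for which $z_E(\xi)=0$ and $z_i=0$ for all true $i\notin M$. Apply Lemma 2 to the family of maps $z\mapsto z_E(\xi')$, $\xi'\in L^\perp$. It gives $z_E(\xi')\in Y_E$, and hence $z_E(\xi')\in Y_0$, for every $\xi'\in L^\perp$. The paired terms cancel in (7) with $\eta=\xi'$, so $(z_E(\xi'),w(\xi'))\in H$. Equivalently,

$$
(\bar z_E,\bar w)\in H\otimes\bar V. \tag{14}
$$

By (4), we can choose $\zeta\in V^*$ such that $d_i=u_i(\zeta)-u_{j(i)}(\zeta)$ is nonzero for every $i\in M$. Let $U\subset\bar V$ be the image of $H$ under

$$
(y,c)\longmapsto\sum_\alpha c_\alpha\overline{\partial_\zeta g_\alpha}-2\sum_{a\in E}\sigma_ay_au_a(\zeta)\,\bar u_a .
$$

Equations (9) and (14) give

$$
\sum_{i\in M}d_i\bar u_i\bar z_i\in U\bar V
$$

for all the $z$ under consideration. The condition $z_E(\xi)=0$ has codimension $O(n)$. Lemma 5(a) therefore shows that $U\bar V$ has codimension $O(nt)$ in $S^2\bar V$.

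The quotient is $S^2(\bar V/U)$, so $\dim U\ge n-O(\sqrt{nt})$. Together with (13), this yields

$$
s\ge2n-O(\sqrt{nt})=2n-O(n^{1/2}r^{1/4}).
$$

For sufficiently large $C$, this contradicts the hypothesis. Proposition 3 and Theorem 1 follow. ∎

## Appendix B: Proof of Theorem 2

Since $F=o(N^2)$, condition (3) eventually holds for every $s\le(2-\varepsilon)n$. Theorem 1 then gives $\mathrm{Err}(s)\le CKn/F\to0$.

For the other limit, we show that the fit (2) can be made admissible and almost singular with respect to the true PMF. Condition on $\lambda$. The estimates below hold with probability tending to one, with constants that depend on $I$, $K$ and the column distribution. We use standard concentration inequalities [13].

**Admissibility.** Put $\mu=\mathbb Ex_f$ and $y_f=x_f-\mu$. The matrix $\Sigma_0=\mathbb Ey_fy_f^T$ is block diagonal. Hoeffding's inequality gives

$$
\|m-\mu\|_\infty=O\big(\sqrt{\log N/F}\big).
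$$

The blocks of $y_f$ are bounded and independent, so $\langle y_f,u\rangle$ is uniformly sub-Gaussian over unit vectors $u$. Bernstein's inequality and a $1/4$-net of the unit sphere give

$$
\Big\|\sum_f\lambda_fy_fy_f^T-\Sigma_0\Big\|=O\big(\sqrt{N/F}\big)
$$

in operator norm. Since $\|m-\mu\|_2^2=O(N\log N/F)$, the same bound holds for $\|\Sigma-\Sigma_0\|$. We may therefore take

$$
G=\Sigma-\Sigma_0+\|\Sigma-\Sigma_0\|\,\mathrm{Id}\succeq0,\qquad \|G\|=O\big(\sqrt{N/F}\big).
$$

There is an orthogonal matrix $\mathbf O$ such that every entry of $G^{1/2}\mathbf O$ is $O(\sqrt{\|G\|\log n/n})$. Indeed, a uniformly random one has this property with positive probability, by concentration on the sphere and a union bound. Let the $b_j$ be the columns of $\sqrt{n(1-\gamma^{-1})/\omega}\;G^{1/2}\mathbf O$. Since $1-\gamma^{-1}\le\omega$,

$$
\max_j\|b_j\|_\infty=O\big((N\log^2N/F)^{1/4}\big)=o(1).
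$$

Fix $\gamma>1$ so close to one that dilating the support of the column distribution by $\gamma$ about its mean keeps it inside the open simplex. All locations in (2) are then admissible for large $N$.

**Separation.** Each of $\|y_f\|_2^2$ and $\|y_f-\gamma y_{f'}\|_2^2$, including the case $f=f'$, is a sum of $N$ independent bounded variables with a fixed positive mean. By Hoeffding's inequality and a union bound, all of them are at least a positive constant times $N$. Moreover, $m-\mu$ and all the $b_j$ have Euclidean norm $o(\sqrt N)$. Every true location is thus at distance at least $c\sqrt N$ from every fitted location, for some fixed $c>0$.

For probability vectors $\pi,\pi'$ we have $\sum_i\sqrt{\pi_i\pi'_i}\le\exp(-\|\pi-\pi'\|_2^2/8)$, and the left side is multiplicative over product distributions. For the true and fitted joint PMFs $\mathsf P$ and $\mathsf Q$, it follows that

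$$
1-d_{\rm TV}(\mathsf P,\mathsf Q)\le\sum_{\mathbf i}\sqrt{\mathsf P(\mathbf i)\mathsf Q(\mathbf i)}\le F(F+2n)\,e^{-c^2N/8}\longrightarrow0 .
$$

Since $\mathrm{Err}(s)$ is nondecreasing in $s$, the theorem follows. ∎

## References

[1] N. Kargas, N. D. Sidiropoulos, and X. Fu, "Tensors, learning, and 'Kolmogorov extension' for finite-alphabet random vectors," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1712.00205.

[2] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, 2009.

[3] P. Flores, K. Usevich, and D. Brie, "Coupled tensor models for probability mass function estimation: Part II, Uniqueness of the model," arXiv:2509.04931, 2025.

[4] L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven, "On generic identifiability of symmetric tensors of subgeneric rank," *Trans. Amer. Math. Soc.*, vol. 369, 2017.

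[5] H. Wang and M. Yuan, "Identifiability of nonnegative tensor decompositions via positive scattering," arXiv:2609.11606, 2026.

[6] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023. arXiv:2103.15633.

[7] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.*, vol. 4, 1995.

[8] M. C. Brambilla and G. Ottaviani, "On the Alexander–Hirschowitz theorem," *J. Pure Appl. Algebra*, vol. 212, 2008.

[9] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[10] A. H. Stroud, *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

[11] E. Carlini, C. Guo, and E. Ventura, "Real and complex Waring rank of reducible cubic forms," *J. Pure Appl. Algebra*, vol. 220, 2016.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

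[13] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
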